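\documentclass[american,3p,lefttitle]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{babel, lmodern, amsmath, amssymb, amsthm, booktabs}

\newcommand{\A}{\mathbb{A}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Dt}{\Delta t}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}

\newtheorem{lemma}{Lemma}[section]
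\newtheorem{theorem}{Theorem}[section]
\newdefinition{example}{Example}[section]
\newdefinition{remark}{Remark}[section]

\begin{document}
\begin{frontmatter}

\title{Sharp conditioning and GMRES bounds for implicit Runge--Kutta
integration of linear diffusion equations on anisotropic meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stage system of an implicit Runge--Kutta (RK) method for the linear finite element approximation of a diffusion equation. The simplicial mesh and the time step are arbitrary.
Suppose that the RK matrix $\Gamma$ satisfies $B\Gamma+\Gamma^TB\ge0$ for a symmetric positive definite $B$, as it does for algebraically stable methods with positive weights.
Then two implicit Euler matrices determine the $B$-weighted condition number within a factor of four.
Moreover, after a change of the stage variables, a diagonal scaling makes GMRES reduce the scaled residual by a factor $\varepsilon$ in $\mathcal{O}(\sqrt{\kappa}\ln(1/\varepsilon))$ iterations.
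Here $\kappa$ is any known upper bound on the condition number of the Jacobi-scaled implicit Euler matrix.
For the Gauss and Radau methods the constant depends only on the space dimension, and not on the number of stages.

If $\Gamma$ has no eigenvalue in $(-\infty,0]$, the exponent $1/2$ is optimal among preconditioners that act vertex by vertex.
For such $\Gamma$ we also determine the worst-case exponent when one symmetric positive definite preconditioner is applied to every stage of the untransformed system.
It equals $\pi/(2\pi-2\theta)$, where $\theta$ is the largest argument of an eigenvalue of $\Gamma$.
The stage-coupled block Jacobi preconditioner is no better in the worst case.
\end{abstract}

\begin{keyword}
finite element method, anisotropic mesh, implicit Runge--Kutta method, condition number, GMRES, diagonal scaling
\MSC[2020] 65M60, 65F08, 65F10, 65F35, 65L06
\end{keyword}
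\end{frontmatter}

\section{Introduction}\label{sec:intro}

On adaptive meshes, diagonal scaling is the cheapest remedy for the ill-conditioning of finite element (FE) equations.
We ask how well it can work for the coupled systems of implicit Runge--Kutta (RK) methods.
The model is the initial-boundary value problem
\begin{equation}\label{eq:ibvp}
\begin{cases}
\partial_t u=\nabla\cdot(\D\nabla u), & \bx\in\Omega,\ t>0,\\
u=0, & \bx\in\partial\Omega,\ t>0,\\
u=u_0, & \bx\in\Omega,\ t=0,
\end{cases}
\end{equation}
on a bounded polyhedral domain $\Omega\subset\mathbb{R}^d$, $d\ge1$, with a bounded, symmetric, uniformly positive definite $\D=\D(\bx)$.
With the mass matrix $M$ and the stiffness matrix $A$, a step of an $s$-stage method with coefficient matrix $\Gamma$ requires solving a system with
\[
\A=I_s\otimes M+\Dt\,\Gamma\otimes A .
\]
For the implicit Euler method this is $M+\Dt\,A$. If its condition number after preconditioning is $\kappa$, conjugate gradients reach the accuracy $\varepsilon$ in $\mathcal{O}(\sqrt\kappa\ln(1/\varepsilon))$ iterations.

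The dependence of FE condition numbers on the mesh was analyzed by Bank and Scott~\cite{BS} for isotropic refinement, and by Kamenski, Huang, and Xu~\cite{KHX} and Kamenski~\cite{Kam} for arbitrary meshes.
The closest work to ours is that of Huang, Kamenski, and Lang~\cite{HKL}.
They bound $\kappa$ geometrically and estimate, for $\A$ preconditioned by $I_s\otimes P$, the ratio $\tilde\kappa$ of the largest singular value to the smallest eigenvalue of the symmetric part~\cite[Theorem~5.1]{HKL}.
Through the estimate of Eisenstat, Elman, and Schultz~\cite{EES}, this gives $\mathcal{O}(\tilde\kappa^2\ln(1/\varepsilon))$ iterations of the generalized minimal residual method (GMRES).
The refinement in~\cite{BGT} lowers $\tilde\kappa^2$ to $\tilde\kappa$, which is still the square of the Euler count at best.
Furthermore, if $\Gamma+\Gamma^T$ is indefinite, as for the three-stage Gauss and Radau~IIA methods, their theorem needs a restriction of the type $\Dt=\mathcal{O}(h^2)$.
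A Lyapunov inner product (see Embree~\cite{Emb}) can restore definiteness, but it does not change these exponents.

Most other analyses concern block preconditioners which solve spatial systems.
Mardal, Nilssen, and Staff~\cite{MNS} prove bounds uniform in $h$ and $\Dt$ for a fixed method, and Southworth et al.~\cite{SKPD} obtain explicit bounds for conjugate pairs of eigenvalues.
Smears~\cite{Sme} obtains the bound $4$ for a symmetrized discontinuous Galerkin step of any degree.
Gander and Outrata~\cite{GO} estimate GMRES rates by conformal mapping.
Leveque et al.~\cite{LBMP} build a preconditioner from the singular value decomposition (SVD) of $\Gamma$ and, under an assumption on the singular vectors, locate its eigenvalues in the right half of the unit disk.
With inner Chebyshev iterations, block preconditioners also lead to $\mathcal{O}(\sqrt\kappa)$ matrix-vector products per digit for a fixed method.
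See also~\cite{Fre} for shifted Hermitian systems and~\cite{AVZ} for singly diagonally implicit methods.

Our objective is to attain the Euler count by a single GMRES iteration with a diagonal scaling, on every mesh, for every time step, and uniformly in $s$.
Under the assumption $B\Gamma+\Gamma^TB\ge0$ for some symmetric positive definite $B$, we prove the following.
\begin{itemize}
\item After the SVD transformation of~\cite{LBMP}, taken in the $B$-inner product, the stage matrix has condition number at most $\sqrt2$ relative to $s$ uncoupled Euler matrices (Theorem~\ref{thm:sqrt2}). This yields two-sided condition number bounds with absolute constants (Theorem~\ref{thm:twosided}).
\item A Jacobi scaling with an enlarged mass term gives $\mathcal{O}(\sqrt\kappa\ln(1/\varepsilon))$ GMRES iterations, where $\kappa$ is a known bound on the condition number of the Jacobi-scaled Euler matrix. For all Gauss and Radau methods the constant depends only on $d$. This is the main result (Theorem~\ref{thm:main}).
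\end{itemize}
For $\Gamma$ without eigenvalues in $(-\infty,0]$ we also show that the exponent $1/2$ is optimal among vertexwise preconditioners, and that the preconditioning of~\cite{HKL} has the exact worst-case exponent
\begin{equation}\label{eq:beta}
\beta=\frac{\pi}{2\pi-2\theta},\qquad
\theta=\max\{\abs{\arg\mu}:\mu\text{ is an eigenvalue of }\Gamma\}
\end{equation}
(Theorems~\ref{thm:beta} and~\ref{thm:lower}).
We have $\beta<1$ if all eigenvalues have positive real parts, and $\beta>1/2$ if one of them is not real.

The polynomial estimates rest on a theorem of Beckermann and Crouzeix~\cite{BC}.
Removing a disk from the numerical range is an idea from~\cite{BC,CG}, and Chen and Greif~\cite{ChG} combine it with a small skew-symmetric part for saddle point problems.
Our scaling makes the skew-symmetric part as small as the lower bound on the singular values, while the condition number remains $\mathcal{O}(\kappa)$.

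Section~\ref{sec:setting} describes the discretization and Sect.~\ref{sec:prelim} collects preliminary estimates.
Conditioning is treated in Sect.~\ref{sec:cond} and GMRES in Sect.~\ref{sec:gmres}.
Examples and conclusions are in Sects.~\ref{sec:ex} and~\ref{sec:concl}.

\section{Linear FE approximation and implicit RK integration}\label{sec:setting}

Take a conforming simplicial mesh of $\Omega$ with $N$ elements, and let $\phi_j$ be the linear basis functions of its interior vertices.
The Galerkin approximation of \eqref{eq:ibvp} is $M\bu'=-A\bu$, where
\[
M_{ij}=\int_\Omega\phi_i\phi_j\,\mathrm{d}\bx,\qquad
A_{ij}=\int_\Omega\nabla\phi_i\cdot\D\nabla\phi_j\,\mathrm{d}\bx .
\]
Both matrices are symmetric positive definite (SPD). Their diagonal parts are denoted by $M_D$ and $A_D$.
An RK method with a real matrix $\Gamma$ and weights $b_1,\dots,b_s$ computes
\begin{equation}\label{eq:rk}
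\A\bv=-\boldsymbol{1}\otimes A\bu^{\mathrm{old}},\qquad
\bu^{\mathrm{new}}=\bu^{\mathrm{old}}+\Dt\sum_{k=1}^s b_k\bv_k .
\end{equation}

All norms are Euclidean, $\kappa(X)=\sigma_{\max}(X)/\sigma_{\min}(X)$, and inequalities between symmetric matrices refer to their quadratic forms.
For an SPD matrix $P$ we write
\[
M_P=P^{-\frac12}MP^{-\frac12},\qquad A_P=\Dt\,P^{-\frac12}AP^{-\frac12},\qquad \kappa_P=\kappa(M_P+A_P).
\]
The value of $\kappa_P$ for the Jacobi preconditioner $P=M_D+\Dt\,A_D$ is denoted by $\kappa_J$.
Let $\Pi_n$ be the set of real polynomials $p$ of degree at most $n$ with $p(0)=1$.
The GMRES residuals for a real system with matrix $X$ satisfy
$\norm{\br_n}=\min_{p\in\Pi_n}\norm{p(X)\br_0}$.

In Sects.~\ref{sec:cond} and~\ref{sec:diag} we assume that
\begin{equation}\label{eq:H}
B\Gamma+\Gamma^TB\ge0\quad\text{for an SPD matrix }B .
\end{equation}
By Lyapunov's theorem, such a $B$ exists exactly when all eigenvalues of $\Gamma$ have nonnegative real parts and those on the imaginary axis are semisimple.
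Apart from semisimplicity, this is the standing assumption of~\cite{HKL}, and it covers all five methods tabulated there.
Algebraically stable methods with positive weights satisfy \eqref{eq:H} with $B=\diag(b_k)$.

Put $G=B^{\frac12}\Gamma B^{-\frac12}$, so that $G+G^T\ge0$, and take an SVD
\[
G=U\Sigma V^T,\qquad\Sigma=\diag(\sigma_1,\dots,\sigma_s),\qquad\sigma_1\ge\dots\ge\sigma_s\ge0,\qquad R=U^TV .
\]
If $G\bx=0$, then $\bx^T(G+G^T)\bx=0$ and hence $G^T\bx=0$.
Thus $G$ is the orthogonal direct sum of an invertible matrix and a zero matrix.
We choose equal left and right singular vectors on the kernel, so that the corresponding block of $R$ is the identity.
The stage system is equivalent to a system with the matrix
\begin{equation}\label{eq:S}
\Sy=(U^TB^{\frac12}\otimes I)\,\A\,(B^{-\frac12}V\otimes I)=R\otimes M+\Dt\,\Sigma\otimes A .
\end{equation}
We compare it with
\[
\E=I_s\otimes M+\Dt\,\Sigma\otimes A ,
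\]
whose diagonal blocks are the Euler matrices $M+\sigma_k\Dt\,A$.

\begin{remark}\label{rem:sigma}
For the Gauss, Radau~IA, and Radau~IIA methods with $B=\diag(b_k)$, we have $\sigma_1\le1$ for all $s$.
Indeed, by the $W$-transformation~\cite[Sect.~IV.5]{HW}, $G$ is orthogonally similar to a tridiagonal matrix with off-diagonal entries $\pm1/(2\sqrt{4k^2-1})$, $1\le k<s$, and diagonal $(1/2,0,\dots,0)$, with $1/(4s-2)$ added to the last diagonal entry in the Radau cases.
All its absolute row and column sums are at most one.
\end{remark}

\section{Preliminary estimates}\label{sec:prelim}

The mesh enters the upper bounds only through the first lemma.

\begin{lemma}[{\cite{KHX}; see \cite[Lemmas~3.1 and~3.3]{HKL}}]\label{lem:fe}
On every simplicial mesh,
\[
\tfrac12M_D\le M\le\tfrac{d+2}{2}M_D,\qquad A\le(d+1)A_D .
\]
\end{lemma}

In particular,
\begin{equation}\label{eq:kJ}
\kappa_J\le2(d+1)\Bigl(1+\Dt\max_j\frac{A_{jj}}{M_{jj}}\Bigr).
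\end{equation}

\begin{lemma}\label{lem:R}
Under \eqref{eq:H}, the symmetric parts of $R^T\Sigma$, $\Sigma R^T$, and $R$ are positive semidefinite.
\end{lemma}

\begin{proof}
The first two matrices equal $V^TGV$ and $U^TGU$.
For the third, our choice on the kernel allows us to assume $\Sigma>0$.
If $R\bx=\zeta\bx$ with $\bx\ne0$, then $0\le\re(\bx^*R^T\Sigma\bx)=(\re\zeta)\,\bx^*\Sigma\bx$.
So all eigenvalues of $R$ have nonnegative real parts, and $R$ is normal.
\end{proof}

Let $W(X)=\{\bx^*X\bx:\norm{\bx}=1\}$ be the numerical range.
Let $E\not\ni0$ be a compact set which is symmetric about the real axis and bounded by a rectifiable Jordan curve.
Let $\Phi$ map its exterior conformally onto the exterior of the unit disk, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$.
The Green function is $g_E=\ln\abs{\Phi}$, and the Faber polynomial $F_n$ is the polynomial part of $\Phi^n$ at infinity. It has real coefficients.
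We assume that
\[
v(E)=\operatorname*{ess\,sup}_{z\in\partial E}\frac1\pi\int_{\partial E\setminus\{z\}}\abs{\mathrm{d}_\zeta\arg(\zeta-z)}
\]
is finite.

\begin{lemma}\label{lem:faber}
Let $n\ge1$ and let $X$ be a square matrix.
\begin{enumerate}
\item[(a)] \textup{(\cite[Lemma~1]{BC}, after K\"ovari and Pommerenke.)} $\max_E\abs{F_n}\le1+v(E)$ and $\abs{F_n(0)}\ge e^{ng_E(0)}-v(E)$.
\item[(b)] \textup{(\cite[Theorem~2(a) and its proof]{BC}.)} Suppose that $E=\{z\in E_1:\abs{z}\ge\eta\}$, where $E_1\supset W(X)$ is convex and $0<\eta\le\sigma_{\min}(X)$. Then $\norm{F_n(X)}\le1+v(E)$. Here $v(E)=1+\chi/\pi$, where $\chi$ is the opening angle of the arc of $\partial E$ on $\abs{z}=\eta$.
\item[(c)] \textup{(\cite{CP}.)} $\norm{p(X)}\le(1+\sqrt2)\max_{W(X)}\abs{p}$ for every polynomial $p$.
\end{enumerate}
\end{lemma}

Part (a) gives the implication
\begin{equation}\label{eq:gm}
\norm{F_n(X)}\le K\quad\Longrightarrow\quad\norm{\br_n}\le\bigl(K+v(E)\bigr)e^{-ng_E(0)}\norm{\br_0}.
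\end{equation}
To see this, use $p=1$ if $e^{ng_E(0)}\le K+v(E)$, and $p=F_n/F_n(0)$ otherwise.
We need $g_E(0)$ for two sets.

\begin{lemma}\label{lem:green}
\begin{enumerate}
\item[(a)] If $E=\{z:0\le\re z\le L,\ \abs{\im z}\le\delta,\ \abs{z}\ge\eta\}$ with $0<\eta<\delta\le L$, then
\[
g_E(0)\ge\frac{\eta}{24\sqrt{\delta L}} .
\]
\item[(b)] If $E=\{z:a\le\abs{z}\le1,\ \abs{\arg z}\le\vartheta\}$ with $0<a<1$ and $0<\vartheta<\pi$, then $v(E)\le6$ and
\[
g_E(0)\ge\tfrac15\,(a/4)^{\pi/(2\pi-2\vartheta)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Green function $g_0$ of the segment $[0,L]$ is subharmonic in $\mathbb{C}$ and satisfies $\cosh g_0(z)=(\abs{z}+\abs{L-z})/L$.
Hence $g_0(-t)=2\arsinh\sqrt{t/L}$ for $t>0$, and $g_0\le g_0(-\delta)$ on $E$.
The maximum principle gives $g_E\ge g_0-g_0(-\delta)$ outside $E$.
With $x=\sqrt{\delta/L}\le1$,
\[
g_E(-4\delta)\ge2(\arsinh2x-\arsinh x)=2x\int_1^2\frac{\mathrm{d}t}{\sqrt{1+t^2x^2}}\ge2x(\arsinh2-\arsinh1)\ge x .
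\]
The function $g_E$ is positive and harmonic in the disk $\abs{z}<\eta$ and in the half-plane $\re z<0$.
Harnack's inequality in these two domains yields
\[
g_E(0)\ge\frac13\,g_E(-\eta/2)\ge\frac13\cdot\frac{\eta}{8\delta}\,g_E(-4\delta)\ge\frac{\eta}{24\sqrt{\delta L}} .
\]

(b) The variation of $\arg(\zeta-z)$ is at most $\pi$ along a segment and at most $2\pi$ along a circular arc, so $v(E)\le6$.
Put $\gamma=\pi/(2\pi-2\vartheta)$ and consider the sector $0<\abs{z}<2$, $\abs{\arg(-z)}<\pi-\vartheta$, which is disjoint from $E$.
The harmonic function $(\ln2)\re\bigl((-z/2)^\gamma\bigr)$ vanishes on its straight sides and is at most $\ln 2$ on its arc.
On the arc $g_E\ge\ln2$, because $E$ lies in the unit disk.
The maximum principle gives $g_E(-a/2)\ge(\ln2)(a/4)^\gamma$, and Harnack's inequality in $\abs{z}<a$ gives $g_E(0)\ge g_E(-a/2)/3$.
\end{proof}

The last lemma is an inequality of Bernstein--Walsh type. It is used only for the lower bounds.

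\begin{lemma}\label{lem:V}
Let $0\le\theta\le\abs{\arg\omega}<\pi$, $\abs{\omega}\ge16$, and $\beta=\pi/(2\pi-2\theta)$.
For every $p\in\Pi_n$ and either sign,
\[
\max_{0\le y\le1}\bigl\lvert p\bigl((1+\omega y)^{\pm1}\bigr)\bigr\rvert\ge\exp\bigl(-2n(4/\abs{\omega})^\beta\bigr).
\]
\end{lemma}

\begin{proof}
Let $\alpha=2-2\abs{\arg\omega}/\pi\in(0,2]$, so that $1/\alpha\ge\beta\ge1/2$. On the unit disk define
\[
\psi(u)=\frac{(1-u)^\alpha(1+u)^{2-\alpha}}{u},\qquad z(u)=1-\frac{\abs{\omega}}4\psi(u).
\]
For $0\le t\le\pi$ we have $\psi(e^{\pm it})=4\sin^\alpha(t/2)\cos^{2-\alpha}(t/2)e^{\mp i\alpha\pi/2}$.
Thus $z$ maps the unit circle into the union of the segment $1+[0,1]\omega$ and its conjugate. This union does not contain $0$.
Since $p$ is real, both segments give the same maximum.

The function $z$ is real on $(0,1)$ and has the limits $-\infty$ and $1$ at the endpoints. It therefore has a zero $u_*\in(0,1)$, and $(1-u_*)^\alpha\le4/\abs{\omega}$.
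As $(4/\abs{\omega})^\beta\le1/2$,
\[
u_*\ge1-(4/\abs{\omega})^\beta\ge\exp\bigl(-2(4/\abs{\omega})^\beta\bigr).
\]
For the plus sign, apply the maximum principle to $u^np(z(u))$, which is analytic in the disk and equals $u_*^n$ at $u_*$.
For the minus sign, note that $f=1/\psi$ satisfies
\[
\re\frac{uf'(u)}{f(u)}=\frac\alpha2\re\frac{1+u}{1-u}+\Bigl(1-\frac\alpha2\Bigr)\re\frac{1-u}{1+u}>0 .
\]
So $f$ is starlike, hence univalent, and $u_*$ is the only zero of $z$ and is simple.
Then $\bigl(\frac{u-u_*}{1-u_*u}\bigr)^np(1/z(u))$ is analytic in the disk and has modulus $u_*^n$ at $0$. The maximum principle applies again.
\end{proof}

\section{Conditioning of general implicit RK integration}\label{sec:cond}

\subsection{Comparison with uncoupled implicit Euler matrices}

\begin{theorem}\label{thm:sqrt2}
Assume \eqref{eq:H}. For every mesh and every $\Dt>0$, all singular values of $\E^{-\frac12}\Sy\E^{-\frac12}$ lie in $[1/\sqrt2,1]$.
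Consequently, if $\PP$ is SPD and $\lambda\PP\le\E\le L\PP$ with $\lambda>0$, then
\begin{equation}\label{eq:sv}
\sigma_{\max}(\PP^{-\frac12}\Sy\PP^{-\frac12})\le L,\qquad
\sigma_{\min}(\PP^{-\frac12}\Sy\PP^{-\frac12})\ge\lambda/\sqrt2 .
\end{equation}
\end{theorem}

\begin{proof}
The singular values of $\E^{-\frac12}\Sy\E^{-\frac12}$ are invariant under a simultaneous congruence of $\E$ and $\Sy$.
We may therefore transform $M$ to the identity and $\Dt\,A$ to a diagonal matrix.
It then suffices to consider $H^{-\frac12}ZH^{-\frac12}$, where
\[
Z=R+\tau\Sigma,\qquad H=I_s+\tau\Sigma,\qquad\tau>0 .
\]
The upper bound follows from
\[
\abs{\by^TZ\bx}\le\norm{\by}\norm{\bx}+\tau\norm{\Sigma^{\frac12}\by}\norm{\Sigma^{\frac12}\bx}\le\norm{H^{\frac12}\by}\norm{H^{\frac12}\bx}.
\]
By Lemma~\ref{lem:R},
\begin{align*}
\norm{Z\bx}^2&=\norm{\bx}^2+\tau^2\norm{\Sigma\bx}^2+2\tau\,\bx^TR^T\Sigma\bx\ge\tfrac12\norm{H\bx}^2,\\
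\norm{Z^T\bx}^2&=\norm{\bx}^2+\tau^2\norm{\Sigma\bx}^2+2\tau\,\bx^T\Sigma R^T\bx\ge\tfrac12\norm{H\bx}^2 .
\end{align*}
Hence $Z$ is invertible, $\norm{HZ^{-1}}\le\sqrt2$, and $\norm{HZ^{-T}}\le\sqrt2$.
We interpolate between these bounds as in the Heinz inequality.
The positive definite matrix $H^{\frac12}Z^{-1}HZ^{-T}H^{\frac12}$ is similar to $(HZ^{-1})(HZ^{-T})$, so its largest eigenvalue is at most $2$.
That eigenvalue is $\norm{H^{\frac12}Z^{-1}H^{\frac12}}^2$, which proves the lower bound.

Finally, $\PP^{-\frac12}\Sy\PP^{-\frac12}=T^T(\E^{-\frac12}\Sy\E^{-\frac12})T$ with $T=\E^{\frac12}\PP^{-\frac12}$, and the singular values of $T$ lie in $[\sqrt\lambda,\sqrt L]$.
\end{proof}

The constant $\sqrt2$ is optimal under \eqref{eq:H}.
Both endpoints are attained if $M=\Dt\,A$ and $G$ is the direct sum of $1$ and a plane rotation by $\pi/2$.

\subsection{Condition number of the preconditioned system matrix}

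We now consider the preconditioned matrix of~\cite[Theorem~5.1]{HKL}, with the stages measured in the $B$-norm.

\begin{theorem}\label{thm:twosided}
Assume \eqref{eq:H}, let $P$ be SPD, and put
\[
X=I_s\otimes M_P+G\otimes A_P,\qquad
\Lambda_+=\lambda_{\max}(M_P+\sigma_1A_P),\qquad
\Lambda_-=\lambda_{\min}(M_P+\sigma_sA_P).
\]
For every mesh and every $\Dt>0$,
\begin{equation}\label{eq:twosided}
\frac1{2\sqrt2}\,\frac{\Lambda_+}{\Lambda_-}\le\kappa(X)\le\sqrt2\,\frac{\Lambda_+}{\Lambda_-}.
\end{equation}
\end{theorem}

\begin{proof}
For $\PP=I_s\otimes P$, the matrices $X$ and $\PP^{-\frac12}\Sy\PP^{-\frac12}$ have the same singular values, and $\Lambda_-\PP\le\E\le\Lambda_+\PP$.
The upper bound follows from \eqref{eq:sv}.

For the lower bound we use
\begin{equation}\label{eq:acc}
\norm{(G+tI_s)\bx}^2\ge\norm{G\bx}^2+t^2\norm{\bx}^2,\qquad t\ge0 .
\end{equation}
Let $\bphi$ be a unit eigenvector for $\Lambda_+$, and put $m_0=\bphi^TM_P\bphi$ and $a_0=\bphi^TA_P\bphi$.
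Compressing $X$ with $I_s\otimes\bphi$ gives
\[
\norm{X}\ge\norm{m_0I_s+a_0G}\ge(m_0^2+a_0^2\sigma_1^2)^{\frac12}\ge\Lambda_+/\sqrt2 .
\]

Next let $\bphi$ be a unit eigenvector for $\Lambda_-$.
Simultaneous diagonalization of $M_P$ and $A_P$ shows that $(I_s\otimes\bphi)^TX^{-1}(I_s\otimes\bphi)=f(G)$, where
\[
f(z)=\bphi^T(M_P+zA_P)^{-1}\bphi=\sum_j\frac{c_j}{1+\tau_jz}
\]
with $c_j>0$ and distinct $\tau_j>0$.
The function $f$ has a negative derivative between its poles. Its zeros $-t_i$ are therefore simple and negative, one between each two consecutive poles, and $1/f$ has negative residues there.
Since $1/f$ is positive on $[0,\infty)$ and grows linearly, its partial fraction expansion can be written as
\[
q(z):=\frac1{f(z)}=q_0+q_1z+\sum_iw_i\frac{z}{z+t_i},\qquad q_0,q_1,w_i>0 .
\]
Take a unit vector $\bx$ with $\norm{G\bx}=\sigma_s$. By \eqref{eq:acc}, for $t>0$,
\[
\norm{G(G+tI_s)^{-1}\bx}\le\min\Bigl\{1,\frac{\sigma_s}t\Bigr\}\le\frac{2\sigma_s}{\sigma_s+t}.
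\]
Hence $\norm{q(G)\bx}\le2q(\sigma_s)=2\Lambda_-$.
As $f(G)q(G)=I_s$, we obtain $\norm{X^{-1}}\ge\norm{f(G)}\ge1/(2\Lambda_-)$.
\end{proof}

\begin{remark}
If $\Gamma+\Gamma^T$ is indefinite, then so is $\A+\A^T$ for large $\Dt$. The step restriction in~\cite{HKL} is therefore inherent in the quantity $\tilde\kappa$.
When $\tilde\kappa$ is positive, it is at least the usual condition number. For $\Gamma\ne0$, \eqref{eq:twosided} then gives $\tilde\kappa\ge c\kappa_P$ with $c>0$ depending only on $\Gamma$ and $B$.
In the next section we bound the GMRES residuals directly.
\end{remark}

\section{GMRES convergence for the simultaneous solution}\label{sec:gmres}

\subsection{A diagonal scaling with the implicit Euler rate}\label{sec:diag}

In \eqref{eq:S} only the mass term is nonsymmetric.
The next theorem shows that GMRES benefits if the preconditioner makes this term small.

\begin{theorem}\label{thm:general}
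Assume \eqref{eq:H} and let $\PP$ be SPD with
\[
\lambda\PP\le\E\le L\PP,\qquad I_s\otimes M\le\delta\PP,\qquad0<\lambda\le\delta\le L .
\]
Then GMRES for $X=\PP^{-\frac12}\Sy\PP^{-\frac12}$ satisfies
\[
\norm{\br_n}\le5\exp\Bigl(-\frac{n\lambda}{24\sqrt{2\delta L}}\Bigr)\norm{\br_0}.
\]
\end{theorem}

\begin{proof}
A point of $W(X)$ has the form
\[
z=\bx^*(R\otimes M)\bx+\Dt\,\bx^*(\Sigma\otimes A)\bx,\qquad\bx^*\PP\bx=1 .
\]
The second term is real and nonnegative.
The first has a nonnegative real part by Lemma~\ref{lem:R}. Its modulus is at most $\bx^*(I_s\otimes M)\bx$ because $R$ is orthogonal.
Therefore $0\le\re z\le\bx^*\E\bx\le L$ and $\abs{\im z}\le\delta$.

By \eqref{eq:sv}, $\sigma_{\min}(X)\ge\eta:=\lambda/\sqrt2$, and $\eta<\delta$.
Lemma~\ref{lem:faber}(b) applies to the set $E$ of Lemma~\ref{lem:green}(a) with $\chi=\pi$.
It gives $v(E)=2$ and $\norm{F_n(X)}\le3$.
The claim follows from \eqref{eq:gm} and Lemma~\ref{lem:green}(a).
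\end{proof}

For the diagonal part of $\E$, the parameter $\delta$ is of order one as soon as the mass term dominates at a single vertex, and the bound on the iteration count is then linear in $L/\lambda$.
Enlarging the mass term of the preconditioner reduces $\delta$ without changing the order of the bound on $L/\lambda$.

\begin{theorem}[Main result]\label{thm:main}
Assume \eqref{eq:H}. For an arbitrary mesh and $\Dt>0$, choose $\nu\ge\max\{1,\sigma_1\}\,\kappa_J$ and define the diagonal matrix
\begin{equation}\label{eq:P}
\PP=\nu\,I_s\otimes M_D+\Dt\,\Sigma\otimes A_D .
\end{equation}
Then $X=\PP^{-\frac12}\Sy\PP^{-\frac12}$ satisfies $\kappa(X)\le3\sqrt2\,(d+1)\nu$, and GMRES for $X$ satisfies
\begin{equation}\label{eq:main}
\norm{\br_n}\le5\exp\Bigl(-\frac{n}{72(d+2)\sqrt\nu}\Bigr)\norm{\br_0}.
\end{equation}
For the Gauss, Radau~IA, and Radau~IIA methods with $B=\diag(b_k)$, every $\nu\ge\kappa_J$ is admissible, whatever the number of stages.
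\end{theorem}

\begin{proof}
The Jacobi-scaled Euler matrix has a unit diagonal. Its largest eigenvalue is thus at least $1$ and its smallest at least $1/\kappa_J$.
Hence $\Dt\,A_D\le\kappa_J(M+\Dt\,A)$ and, for every $k$,
\[
\sigma_k\Dt\,A_D\le\kappa_J(\sigma_kM+\sigma_k\Dt\,A)\le\nu(M+\sigma_k\Dt\,A).
\]
Together with $\nu M_D\le2\nu M$, this gives $\PP\le3\nu\E$.
Since $\nu\ge1$, Lemma~\ref{lem:fe} also gives $\E\le(d+1)\PP$ and $I_s\otimes M\le\frac{d+2}{2\nu}\PP$.
Apply \eqref{eq:sv} and Theorem~\ref{thm:general} with
\[
\lambda=\frac1{3\nu},\qquad\delta=\frac{d+2}{2\nu},\qquad L=d+1,
\]
and note that $\sqrt{2\delta L}\le(d+2)/\sqrt\nu$.
The last statement follows from Remark~\ref{rem:sigma}.
\end{proof}

\begin{remark}
Any upper bound on $\kappa_J$ can be used to choose $\nu$, for example \eqref{eq:kJ} or a geometric estimate as in~\cite[Sect.~4]{HKL}.
On meshes that are uniform in the metric $\D^{-1}$ one has $\kappa_J=\mathcal{O}(1+\Dt\,N^{2/d})$~\cite[Remark~4.2]{HKL}, so that
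\[
\mathcal{O}\bigl((1+\sqrt{\Dt}\,N^{1/d})\ln(1/\varepsilon)\bigr)
\]
iterations suffice.
Each iteration applies $M$ and $A$ once per stage and $R$ once per vertex, in addition to the scaling and the orthogonalization.
Since \eqref{eq:main} holds for every $\br_0$, restarted GMRES halves the residual in every cycle of length at least $166(d+2)\sqrt\nu$.
The constants in \eqref{eq:main} have not been optimized.
\end{remark}

\begin{remark}
The choice $\PP=\E$ is the $B$-weighted version of the preconditioner of~\cite{LBMP}.
Theorems~\ref{thm:sqrt2} and~\ref{thm:general} give it a condition number of at most $\sqrt2$ and the bound $\norm{\br_n}\le5e^{-n/34}\norm{\br_0}$ for every method satisfying \eqref{eq:H}.
\end{remark}

\subsection{The same preconditioner for all stages}

We return to the matrix studied in~\cite{HKL}, with neither a weight nor a transformation:
\[
X_P=(I_s\otimes P^{-\frac12})\,\A\,(I_s\otimes P^{-\frac12})=I_s\otimes M_P+\Gamma\otimes A_P .
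\]
Assumption \eqref{eq:H} is no longer needed.
From here on, $c$ and $C$ denote positive constants that depend only on $\Gamma$.

\begin{theorem}\label{thm:beta}
Suppose that $\Gamma$ has no eigenvalue in $(-\infty,0]$. Let $m$ be the size of its largest Jordan block and let $\beta$ be given by \eqref{eq:beta}.
For every mesh, every $\Dt>0$, and every SPD matrix $P$, GMRES for $X_P$ satisfies
\[
\norm{\br_n}\le C(1+\ln\kappa_P)^{m-1}\exp\bigl(-c\,n\,\kappa_P^{-\beta}\bigr)\norm{\br_0}.
\]
\end{theorem}

\begin{proof}
Let $\mu_0$ be the smallest modulus of an eigenvalue of $\Gamma$.
Fix $\epsilon_0\in(0,\mu_0)$ so small that the closed disks of radius $\epsilon_0$ about the distinct eigenvalues are disjoint and $\theta+\arcsin(\epsilon_0/\mu_0)\le(\theta+\pi)/2$.
These disks do not meet $(-\infty,0]$. By compactness, all segments from $1$ to a point of these disks lie in an annulus $c_1\le\abs{z}\le C_1$ with $0<c_1<C_1$.
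Multiplying $P$ by a scalar changes neither $\kappa_P$ nor the relative residuals, so we may assume $\lambda_{\max}(M_P+A_P)=1/C_1$.
Put
\[
\epsilon=\frac{\epsilon_0}{1+\ln\kappa_P},\qquad\vartheta=\theta+\arcsin\frac{\epsilon}{\mu_0},\qquad a=\frac{c_1}{C_1\kappa_P},
\]
and let $E$ be the set of Lemma~\ref{lem:green}(b).

Let $\mathcal{C}$ be the union of the circles of radius $\epsilon$ about the eigenvalues, and let $\zeta\in\mathcal{C}$.
For a unit vector $\bx$, the number $\bx^*(M_P+\zeta A_P)\bx$ is a point of the segment from $1$ to $\zeta$, multiplied by $\bx^*(M_P+A_P)\bx\in[1/(C_1\kappa_P),1/C_1]$.
Thus $W(M_P+\zeta A_P)\subset E$, and Lemma~\ref{lem:faber}(a),(c) gives
\[
\norm{F_n(M_P+\zeta A_P)}\le7(1+\sqrt2).
\]
Write $F_n(M_P+\zeta A_P)=\sum_j\zeta^jY_j$.
Expanding the powers of $X_P$ in the same way, we find
\[
F_n(X_P)=\sum_j\Gamma^j\otimes Y_j=\frac1{2\pi i}\int_{\mathcal{C}}(\zeta I_s-\Gamma)^{-1}\otimes F_n(M_P+\zeta A_P)\,\mathrm{d}\zeta .
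\]
The resolvent has norm at most $C\epsilon^{-m}$ on $\mathcal{C}$, so $\norm{F_n(X_P)}\le C\epsilon^{1-m}$.
Finally, $\pi/(2\pi-2\vartheta)\le\beta+C\epsilon$ and $\kappa_P^{\epsilon}\le e^{\epsilon_0}$.
Lemma~\ref{lem:green}(b) therefore gives $g_E(0)\ge c\,\kappa_P^{-\beta}$, and \eqref{eq:gm} completes the proof.
\end{proof}

The theorem also covers the $2\times2$ block systems of the successive solution in~\cite[Theorem~5.2]{HKL}: take for $\Gamma$ the real $2\times2$ block of a conjugate pair of eigenvalues.

\subsection{Lower bounds}

The exponents above are attained for the heat equation in one dimension.
We also include the stage-coupled block Jacobi preconditioner
\[
\J=I_s\otimes M_D+\Dt\,\Gamma\otimes A_D,
\]
which is used as a smoother in~\cite{VV} and in the experiments of~\cite{HKL}.
A matrix is called \emph{vertexwise} if it couples only unknowns that belong to the same vertex.

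\begin{theorem}\label{thm:lower}
Suppose that $\Gamma$ has no eigenvalue in $(-\infty,0]$, and let $\Omega=(0,1)$ and $\D=1$.
There is a $\rho_0\ge1$, depending only on $\Gamma$, such that the following holds for all $\rho\ge\rho_0$ and $n\ge1$. In each case $\kappa_J\le16\rho$.
\begin{enumerate}
\item[(a)] Take a uniform mesh with $N\ge2\pi n$ elements, $\Dt=\rho/N^2$, and $P=I$, $M_D$, or $M_D+\Dt\,A_D$. Then $\kappa_P=\kappa_J$, and for some $\br_0\ne0$ GMRES for $X_P$ satisfies
\begin{equation}\label{eq:lower}
\norm{\br_n}\ge c\exp(-C\,n\,\rho^{-\beta})\norm{\br_0}.
\end{equation}
\item[(b)] There are a piecewise uniform mesh, a time step, and an $\br_0\ne0$ for which GMRES for $\A\J^{-1}$ satisfies \eqref{eq:lower}.
\item[(c)] For the mesh and time step of \textup{(a)}, there is an $\br_0\ne0$ such that
\[
\norm{\br_0-\A\bx}\ge c\exp(-C\,n\,\rho^{-1/2})\norm{\br_0}
\]
for every vertexwise matrix $\Q$ and every $\bx\in\operatorname{span}\{(\Q\A)^k\Q\br_0:0\le k<n\}$.
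\end{enumerate}
\end{theorem}

\begin{proof}
In all cases the element lengths $h$ will satisfy $\Dt/h^2\le\rho$.
At a vertex between elements of lengths $h_-$ and $h_+$ we have $A_{jj}/M_{jj}=3/(h_-h_+)$. So \eqref{eq:kJ} gives $\kappa_J\le4(1+3\rho)\le16\rho$.

Choose an eigenvalue $\mu$ with $\abs{\arg\mu}=\theta$, a unit vector $\bl$ with $\bl^T\Gamma=\mu\bl^T$, and a real unit vector $\bv$ with $\bl^T\bv\ne0$.
As in the worst-case analysis of GMRES for normal matrices~\cite{GG}, we use the minimax theorem: for finitely many points $z_j$ there are weights $w_j\ge0$ with $\sum_jw_j=1$ and
\begin{equation}\label{eq:minimax}
\min_{p\in\Pi_n}\sum_jw_j\abs{p(z_j)}^2=\min_{p\in\Pi_n}\max_j\abs{p(z_j)}^2 .
\end{equation}
It applies because the sum is convex in $p$ and linear in $w$, and the simplex of weights is compact.

(a) Put $h=1/N$. All three preconditioners are multiples of the identity, so we may take $X_P=\A/h$.
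The matrices $M$ and $A$ have common orthonormal eigenvectors $\bphi_j$ with eigenvalues $h(1-2y_j/3)$ and $4y_j/h$, where $y_j=\sin^2(j\pi/(2N))$ and $1\le j<N$.
Hence $(\bl\otimes\bphi_j)^T$ is a left eigenvector of $X_P$ with eigenvalue
\[
z_j=1+\omega y_j,\qquad\omega=4\rho\mu-\tfrac23 .
\]
If $\rho_0$ is large enough, then $\theta\le\abs{\arg\omega}<\pi$ and $\abs{\omega}\ge\max\{16,\abs{\mu}\rho\}$.

For $p\in\Pi_n$, the function $t\mapsto p(1+\omega\sin^2(t/2))$ is an even trigonometric polynomial of degree at most $n$.
Every $t\in[0,\pi]$ is within $\pi/N\le1/(2n)$ of one of the points $j\pi/N$, $1\le j<N$.
Bernstein's inequality therefore gives
\[
\max_j\abs{p(z_j)}\ge\tfrac12\max_{0\le y\le1}\abs{p(1+\omega y)} .
\]
Take the unit vector $\br_0=\bv\otimes\sum_j\sqrt{w_j}\,\bphi_j$ with the weights from \eqref{eq:minimax}.
By Bessel's inequality,
\[
\norm{p(X_P)\br_0}^2\ge\abs{\bl^T\bv}^2\sum_jw_j\abs{p(z_j)}^2 .
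\]
Now \eqref{eq:lower} follows from \eqref{eq:minimax} and Lemma~\ref{lem:V} with the plus sign.

(b) Put $\omega=3\rho\mu$, with $\rho_0$ so large that $\abs{\omega}\ge16$, and $z(y)=\frac32(1+\omega y)^{-1}$.
The functions $p(z(y))$ with $\deg p\le n$ form a finite-dimensional space of continuous functions on $[0,1]$, whose unit ball is equicontinuous.
So there are finitely many $y_j\in(0,1]$ such that, with $z_j=z(y_j)$,
\[
\max_j\abs{p(z_j)}\ge\tfrac12\max_{0\le y\le1}\abs{p(z(y))}\qquad\text{for all }p\in\Pi_n .
\]
For each $j$ form a piece of $4n+1$ elements of length $h_j=\sqrt{\Dt/(\rho y_j)}$. Join the pieces, and choose $\Dt$ so that their total length is one.

At the $4n$ inner vertices of piece $j$, the block of $\J$ is $\frac23h_j(I_s+3\rho y_j\Gamma)$, and the stencils of $M$ and $A$ sum to $h_j$ and $0$.
Suppose a vector has the same stage values at three consecutive inner vertices. Then $\A\J^{-1}$ multiplies the value at the middle vertex by
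\[
T_j=\tfrac32(I_s+3\rho y_j\Gamma)^{-1},\qquad\text{where }\bl^TT_j=z_j\bl^T .
\]
Let $\br_0$ equal $\sqrt{w_j/(4n)}\,\bv$ at the inner vertices of piece $j$ and zero at the junctions, so that $\norm{\br_0}=1$.
By induction on the degree, $p(\A\J^{-1})\br_0$ equals $\sqrt{w_j/(4n)}\,p(T_j)\bv$ at the middle $2n$ inner vertices of piece $j$. Thus
\[
\norm{p(\A\J^{-1})\br_0}^2\ge\tfrac12\abs{\bl^T\bv}^2\sum_jw_j\abs{p(z_j)}^2 .
\]
Apply \eqref{eq:minimax}, and then Lemma~\ref{lem:V} with the minus sign to the polynomial $p(\frac32\,\cdot)$.

(c) Take $\omega$ as in (a) and put $\xi=2\arsinh(\omega^{-1/2})$, so that $\abs{\xi}\le C\rho^{-1/2}$.
The stencil of $M+\mu\Dt\,A$ multiplies the sequence $(e^{j\xi})$ by $h(1-\omega\sinh^2(\xi/2))=0$.
Since $N\ge4n+2$, we can label $4n+1$ consecutive interior vertices by $j=-2n,\dots,2n$.
Let $\by$ have the entries $e^{j\xi}$ there and zero elsewhere.
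Restrict $\by$ to $\abs{j}\le n$, and let $\bff$ be the real or the imaginary part of the restriction, whichever has the larger norm. Then
\[
\abs{\by^T\bff}\ge\norm{\bff}^2\ge\frac{2n+1}2,\qquad\norm{\by}\le\sqrt{4n+1}\,e^{2n\abs{\xi}} .
\]
Take $\br_0=\bv\otimes\bff$.
Every admissible $\bx$ is supported on $\abs{j}\le2n-1$, so $(\bl\otimes\by)^T\A\bx=0$. Hence
\[
\norm{\br_0-\A\bx}\ge\frac{\abs{\bl^T\bv}\,\abs{\by^T\bff}}{\norm{\by}}\ge\tfrac12\abs{\bl^T\bv}\,e^{-2n\abs{\xi}}\norm{\br_0}.\qedhere
\]
\end{proof}

\begin{remark}
If $\bl^T\boldsymbol{1}\ne0$, one can take $\bv$ parallel to $\boldsymbol{1}$.
Each $\br_0$ above is then a right-hand side of \eqref{eq:rk} for a suitable $\bu^{\mathrm{old}}$.

The method of Theorem~\ref{thm:main} corresponds to the vertexwise matrix $\Q=(B^{-\frac12}V\otimes I)\PP^{-1}(U^TB^{\frac12}\otimes I)$.
On a uniform mesh and for invertible $\Gamma$, its scaled and unscaled relative residuals agree up to factors depending only on $\Gamma$ and $B$.
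Part (c) thus shows that no vertexwise preconditioner improves the exponent $1/2$.
\end{remark}

\section{Examples}\label{sec:ex}

The following examples evaluate the bounds. They are not numerical experiments.

\begin{example}
Table~\ref{tab} lists the exponent of the Euler condition number in the iteration count for four methods considered in~\cite{HKL}.
Their matrices are diagonalizable, so Theorem~\ref{thm:beta} has no logarithmic factor.
Consider all problems with $\kappa_P\le\kappa$, for large $\kappa$ and small $\varepsilon$.
By Theorems~\ref{thm:beta} and~\ref{thm:lower}(a), the worst-case number of GMRES iterations for $X_P$ is of exact order $\kappa^\beta\ln(1/\varepsilon)$.

\begin{table}[ht]\centering
\caption{Exponents in the GMRES iteration count. The last two columns hold for all $\Dt>0$.}\label{tab}
\begin{tabular}{lcclcc}
\toprule
Method & Order & $\theta$ & \cite[Theorem~5.1]{HKL} with \cite{BGT} & $I_s\otimes P$ (exact) & Scaling \eqref{eq:P}\\
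\midrule
Gauss & 4 & $30.0^\circ$ & $\ge1$ & $0.600$ & $1/2$\\
Gauss & 6 & $43.7^\circ$ & $\ge1$, small $\Dt$ only & $0.660$ & $1/2$\\
Radau IA & 3 & $35.3^\circ$ & $\ge1$ & $0.622$ & $1/2$\\
Radau IIA & 5 & $48.7^\circ$ & $\ge1$, small $\Dt$ only & $0.685$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}
\end{example}

\begin{example}
Apply Radau~IIA of order five to the heat equation on a uniform mesh of $(0,1)$ with $\Dt=h=1/N$, and fix a sufficiently small tolerance.
For large $N$ the step restriction of~\cite[Theorem~5.1]{HKL} is violated.
Here $\rho=N$, so GMRES for the Jacobi-scaled matrix $X_P$ needs of order $N^{\beta}$ iterations in the worst case, with $\beta\approx0.685$.
With \eqref{eq:P} and $\nu=16N$, $\mathcal{O}(N^{1/2})$ iterations suffice, and the same bound holds for Radau~IIA of any order.
\end{example}

\section{Conclusions}\label{sec:concl}

Under assumption \eqref{eq:H}, the simultaneous solution of the stage equations needs no restriction on the time step or the mesh.
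Two implicit Euler matrices determine the weighted condition number within a factor of four (Theorem~\ref{thm:twosided}).
After a change of the stage variables, the diagonal scaling \eqref{eq:P} gives GMRES an iteration bound of the same order as that of conjugate gradients for the implicit Euler method. For the Gauss and Radau methods this holds uniformly in the number of stages (Theorem~\ref{thm:main}).

A comparable condition number alone does not give a comparable iteration count.
If $\Gamma$ has a nonreal eigenvalue and none in $(-\infty,0]$, stagewise preconditioning has the exact worst-case exponent $\beta>1/2$, and block Jacobi has worst-case exponent at least $\beta$ (Theorems~\ref{thm:beta} and~\ref{thm:lower}).

Theorems~\ref{thm:sqrt2}, \ref{thm:twosided}, \ref{thm:general}, and~\ref{thm:beta} use only that $M$ and $A$ are SPD.
Theorem~\ref{thm:main} also uses Lemma~\ref{lem:fe}, and it carries over, with other constants, to any discretization that satisfies inequalities of that form.

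\begin{thebibliography}{99}

\bibitem{AVZ} I.~Almuslimani, G.~Vilmart, K.~Zygalakis, Explicit stabilized implementation of singly diagonally implicit Runge--Kutta methods, arXiv:2607.07497 (2026).

\bibitem{BS} R.~E. Bank, L.~R. Scott, On the conditioning of finite element equations with highly refined meshes, SIAM J. Numer. Anal. 26 (1989) 1383--1394.

\bibitem{BC} B.~Beckermann, M.~Crouzeix, Faber polynomials of matrices for non-convex sets, Jaen J. Approx. 6 (2014) 219--231. Numbering as in arXiv:1310.1356.

\bibitem{BGT} B.~Beckermann, S.~A. Goreinov, E.~E. Tyrtyshnikov, Some remarks on the Elman estimate for GMRES, SIAM J. Matrix Anal. Appl. 27 (2006) 772--778.

\bibitem{ChG} H.~Chen, C.~Greif, GMRES convergence analysis for nonsymmetric saddle-point systems when the field of values contains the origin, arXiv:2505.07156 (2025).

\bibitem{CG} M.~Crouzeix, A.~Greenbaum, Spectral sets: numerical range and beyond, SIAM J. Matrix Anal. Appl. 40 (2019); arXiv:1803.10904.

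\bibitem{CP} M.~Crouzeix, C.~Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, SIAM J. Matrix Anal. Appl. 38 (2017) 649--655.

\bibitem{EES} S.~C. Eisenstat, H.~C. Elman, M.~H. Schultz, Variational iterative methods for nonsymmetric systems of linear equations, SIAM J. Numer. Anal. 20 (1983) 345--357.

\bibitem{Emb} M.~Embree, Extending Elman's bound for GMRES, arXiv:2312.15022.

\bibitem{Fre} R.~Freund, On conjugate gradient type methods and polynomial preconditioners for a class of complex non-Hermitian matrices, Numer. Math. 57 (1990) 285--312.

\bibitem{GO} M.~J. Gander, M.~Outrata, Spectral analysis of implicit $s$-stage block Runge--Kutta preconditioners, SIAM J. Sci. Comput. 46 (2024).

\bibitem{GG} A.~Greenbaum, L.~Gurvits, Max-min properties of matrix factor norms, SIAM J. Sci. Comput. 15 (1994) 348--358.

\bibitem{HW} E.~Hairer, G.~Wanner, Solving Ordinary Differential Equations II, 2nd ed., Springer, Berlin, 1996.

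\bibitem{HKL} W.~Huang, L.~Kamenski, J.~Lang, Conditioning of implicit Runge--Kutta integration for finite element approximation of linear diffusion equations on anisotropic meshes, J. Comput. Appl. Math. (2019) 112497; arXiv:1703.06463.

\bibitem{Kam} L.~Kamenski, Sharp bounds on the smallest eigenvalue of finite element equations with arbitrary meshes without regularity assumptions, SIAM J. Numer. Anal. 59 (2021).

\bibitem{KHX} L.~Kamenski, W.~Huang, H.~Xu, Conditioning of finite element equations with arbitrary anisotropic meshes, Math. Comp. 83 (2014) 2187--2211.

\bibitem{LBMP} S.~Leveque, L.~Bergamaschi, \'A.~Mart\'inez, J.~W. Pearson, Parallel-in-time solver for the all-at-once Runge--Kutta discretization, arXiv:2303.02090.

\bibitem{MNS} K.-A. Mardal, T.~K. Nilssen, G.~A. Staff, Order-optimal preconditioners for implicit Runge--Kutta schemes applied to parabolic PDEs, SIAM J. Sci. Comput. 29 (2007) 361--375.

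\bibitem{Sme} I.~Smears, Robust and efficient preconditioners for the discontinuous Galerkin time-stepping method, IMA J. Numer. Anal. 37 (2017); arXiv:1608.08184.

\bibitem{SKPD} B.~S. Southworth, O.~Krzysik, W.~Pazner, H.~De~Sterck, Fast solution of fully implicit Runge--Kutta and discontinuous Galerkin in time for numerical PDEs, Part~I: the linear setting, SIAM J. Sci. Comput. 44 (2022); arXiv:2101.00512.

\bibitem{VV} J.~Van~lent, S.~Vandewalle, Multigrid methods for implicit Runge--Kutta and boundary value method discretizations of parabolic PDEs, SIAM J. Sci. Comput. 27 (2005) 67--92.

\end{thebibliography}
\end{document}
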